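# Limits of Refined Cluster Robust Inference under Hidden Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refined critical values for cluster robust $t$-tests are derived for independent clusters. This paper asks how much refinement survives when the $G$ clusters are uncorrelated but may be dependent within unknown groups of at most $D\ge2$ clusters. We consider fixed bounded designs, scores with bounded moments of all orders, and two-sided tests that are first-order equivalent to the $t$-test. Suppose that cross-cluster products of scores and squared scores, with at least one unsquared score, have mean zero up to total degree $m\ge2$. Then the best worst-case size error has order $G^{-\lfloor m/2\rfloor}$ if $m\le 2D-3$ and order $G^{-(2D-3)}$ if $m=2D-2$. It is smaller than every power of $G^{-1}$ if $m\ge 2D-1$. In particular, third-order refinement is impossible even for pairwise independent clusters in groups of three. One randomized test, a pairs bootstrap with complex weights, attains all these rates without knowing $D$ or $m$. For a sample mean with i.i.d. groups that have a density and $m\ge4$, the estimated Cornish-Fisher critical value can lose its refinement, and a closed-form shift of the interval restores it.

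**Keywords:** Cluster robust inference, Asymptotic refinement, Minimax size error, Unknown dependence

**JEL Classification:** C12, C21

## 1 Introduction

Cluster robust inference starts with a choice of the clustering level. For the normal approximation, it is enough that the scores of different clusters are uncorrelated and weakly dependent. Accordingly, tests of the clustering level compare variances (MacKinnon, Nielsen and Webb, 2023). Higher-order theory assumes more. It takes the clusters to be fully independent, which fails, for example, when a shock to one state changes the volatility of another.

Under independence and regularity conditions, Gafarov and Ura (2026) obtain third-order refinement, that is, a size error of $o(G^{-1})$. Following Hall (1983), they invert an estimated Cramér-Edgeworth expansion. Their clusters are heterogeneous, so the calculation involves the average squared cluster variance, which one draw per cluster does not reveal. The method works because this quantity cancels. Dependence between unknown pairs of clusters creates further moments that cannot be estimated, and it is natural to ask which of them can be removed.

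In this paper, we answer that question when the clusters fall into unknown independent groups of bounded size. We find the exact order of the best size error among tests that are first-order equivalent to the $t$-test, for every bounded nonsingular design and for scores with bounded moments of all orders. Theorem 1 is the lower bound, and Theorem 2 attains it with a randomized test. The answer depends only on cross-cluster moments of scores and squared scores. If the scores are merely uncorrelated, no such test has size error $o(G^{-1})$.

Cross-cluster moments that involve cubes or higher powers do not affect the optimal rate. They do affect the Edgeworth expansion, and they cannot in general be estimated consistently. Thus an estimable expansion is not necessary for refinement. We study this gap for a sample mean with i.i.d. groups that have a density. There, the Cornish-Fisher critical value can have error of exact order $G^{-1}$ in a model where every order is attainable. A shift of the interval restores third-order refinement (Theorem 3), and no polynomially smaller change to the $t$-test can do so (Theorem 4).

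The closest lower bounds that we know are those of Hall and Jing (1995). They bound the coverage accuracy of intervals for an i.i.d. mean under finitely many moments. In our model all moments are bounded, and the obstacle is dependence. Djogbenou, MacKinnon and Nielsen (2019) show that skewness limits the refinement of the wild cluster bootstrap, which is a statement about one procedure. For smooth i.i.d. data, corrections of arbitrary order are classical (Hall, 1983, 1992). Song (2016), Aronow, Crawford and Zubizarreta (2016), and Leung (2020) study inference when the dependence structure is wholly or partly unknown. They allow correlation, and their aim is first-order validity. We are not aware of earlier optimal rates of refinement under unknown uncorrelated dependence.

Several of our tools have earlier sources. The lower bound expands a mixture over permutations, in the spirit of Han and Niles-Weed (2024). It then integrates by parts against a prior, as in the van Trees inequality (Gill and Levit, 1995). The use of complex noise to remove bias goes back at least to Stefanski (1989). We analyze the resulting test by Lindeberg's replacement method.

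Section 2 gives the model and the optimal rates. Section 3 treats the sample mean, and Section 4 concludes. All proofs are in the appendix.

## 2 Size Accuracy with Hidden Groups of Clusters

### 2.1 The Setup

We observe $Y_g=X_g\beta+u_g$ for $g=1,\dots,G$, where $X_g$ is a nonrandom $N_g\times k$ matrix. For a fixed $\lambda\ne0$, we test $H_0:\lambda'\beta=c_0$ against the two-sided alternative at level $\alpha\in(0,1)$. Write $z=\Phi^{-1}(1-\alpha/2)$ and
$$
Q_g=X_g'X_g,\qquad \Pi=\Big(\frac1G\sum_gQ_g\Big)^{-1},\qquad U_g=X_g'u_g,\qquad \sigma^2=\frac1G\sum_gE(\lambda'\Pi U_g)^2 .
$$
With the OLS estimator $\hat\beta$ and residuals $\hat u_g$, the $t$-statistic is
$$
t=\sqrt G\,\frac{\lambda'\hat\beta-c_0}{\hat\sigma},\qquad \hat\sigma^2=\frac1G\sum_g(\lambda'\Pi X_g'\hat u_g)^2,
$$
with $t=0$ if $\hat\sigma=0$.

**Assumption 1.** *$\|Q_g\|$ is bounded uniformly in $g$, and the smallest eigenvalue of $G^{-1}\sum_gQ_g$ is bounded away from zero for large $G$.*

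For integers $D\ge2$ and $m\ge2$, let $\mathcal P_G(D,m)$ be the set of laws of $(u_1,\dots,u_G)$ with the following properties.

**(i)** $Eu_g=0$, $\sigma\ge\underline\sigma$, and $E\|U_g\|^j\le K_j$ for all $g$ and $j$.

**(ii)** The clusters can be partitioned into mutually independent groups, each with at most $D$ clusters.

**(iii)** For distinct clusters $g_1,\dots,g_a,h_1,\dots,h_b$ with $a\ge1$, $b\ge0$ and $a+2b\le m$,
$$
E\big[U_{g_1}\otimes\cdots\otimes U_{g_a}\otimes U_{h_1}^{\otimes2}\otimes\cdots\otimes U_{h_b}^{\otimes2}\big]=0 .
$$

The partition is unknown. The constants $\underline\sigma>0$ and $K_j<\infty$ are fixed, and our upper bounds hold for every choice of them. The lower bounds use errors that are a standard normal vector plus an independent bounded vector. For those results, $\underline\sigma$ is taken small enough and the $K_j$ large enough to admit these errors. The thresholds depend only on the design and $\lambda$.

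With $m=2$, condition (iii) says that the scores are uncorrelated. With $m=3$, it also rules out correlation between a score and a product of two scores from other clusters. It holds for every $m$ if each score has mean zero given the other scores, which allows shared volatility. By (ii), it is enough to check (iii) within groups, so all values $m\ge2D-1$ give the same class.

None of this dependence matters to first order.

**Lemma 1.** *Under Assumption 1 and $H_0$, along every sequence of laws in $\mathcal P_G(D,m)$,*
$$
t=G^{-1/2}\sum_g\omega_g+o_p(1)\to_dN(0,1),\qquad\text{where }\omega_g=\sigma^{-1}\lambda'\Pi U_g .
$$

*Proof.* See Appendix A.1.

A test is a function $\varphi_G\in[0,1]$ of the data that gives the probability of rejection. Its size error is
$$
\Delta_G(\varphi)=\sup\big\{|E\varphi_G-\alpha|:\ \lambda'\beta=c_0,\ P\in\mathcal P_G(D,m)\big\}.
$$
We call a sequence of tests *$t$-type* if $E|\varphi_G-1\{|t|>z\}|\to0$ under $H_0$, along every sequence of laws in $\mathcal P_G(D,m)$ with independent clusters. This covers every test of the form $|t|>\widehat{cv}$ with $\widehat{cv}\to_pz$, whether the critical value is analytical or bootstrapped.

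### 2.2 Main Results

Define
$$
r=r(D,m)=\begin{cases}\lfloor m/2\rfloor&\text{if }m\le2D-3,\\ 2D-3&\text{if }m=2D-2,\\ \infty&\text{if }m\ge2D-1.\end{cases}
$$

| $r(D,m)$ | $m=2$ | $3$ | $4$ | $5$ | $6$ | $7$ |
|---|---|---|---|---|---|---|
| $D=2$ | 1 | ∞ | ∞ | ∞ | ∞ | ∞ |
| $D=3$ | 1 | 1 | 3 | ∞ | ∞ | ∞ |
| $D=4$ | 1 | 1 | 2 | 2 | 5 | ∞ |
| $D\ge5$ | 1 | 1 | 2 | 2 | 3 | 3 |

**Theorem 1.** *Suppose Assumption 1 holds and $r<\infty$. There is $c>0$ such that, for every $t$-type test, there are laws $P^0_G,P^1_G\in\mathcal P_G(D,m)$ for which, under $H_0$,*
$$
\liminf_{G\to\infty}G^{r}\big(E_{P^1_G}\varphi_G-E_{P^0_G}\varphi_G\big)\ge c .
$$
*Hence $\liminf_GG^r\Delta_G(\varphi)\ge c/2$. Both laws are finite Gaussian mixtures, and they have the same cluster marginals. The clusters are independent under $P^0_G$. If $D\ge3$, they are pairwise independent under $P^1_G$.*

*Proof.* See Appendix A.2.

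So a $t$-type test that is uniformly accurate to $o(G^{-r})$ under independence must over-reject at order $G^{-r}$ under hidden dependence. Neither heavy tails nor discreteness plays a role.

We now construct a test that attains the bound. Let $\zeta_g=2e^{i\theta_g}$, where the $\theta_g$ are i.i.d. with density $(1+\cos\theta)/(2\pi)$ on $[-\pi,\pi]$ and are independent of the data. Then
$$
E\zeta_g=1,\qquad E\zeta_g^j=0\quad(j\ge2).\tag{1}
$$
Recompute the $t$-statistic as if cluster $g$ had been drawn $\zeta_g$ times:
$$
\Pi^*=\Big(\frac1G\sum_g\zeta_gQ_g\Big)^{-1},\qquad\beta^*=\frac{\Pi^*}{G}\sum_g\zeta_gX_g'Y_g,
$$
$$
t^*=\frac{\sqrt G(\lambda'\beta^*-c_0)}{\big(G^{-1}\sum_g\zeta_g\{\lambda'\Pi^*X_g'(Y_g-X_g\beta^*)\}^2\big)^{1/2}} .
$$
No complex conjugates are taken, and $t^*$ is centered at $c_0$. Put $B=(\log G)^{1/3}$ and define the even entire function
$$
\Psi(w)=\alpha+(1-B^{-1/2})\int_{-B}^{B}\Big(1-\frac{|s|}B\Big)\frac{\sin zs}{\pi s}\,e^{-s^2/2}(1-\cos sw)\,ds .
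$$
With $E^*$ denoting expectation over the weights, let
$$
\hat p=\operatorname{Re}E^*\big[\Psi(t^*)\,1\{t^*\text{ is defined and }|\operatorname{Im}t^*|\le B^2\}\big].
$$
The choice of square root in $t^*$ does not affect $\hat p$. The test $\varphi^*_G$ equals $1$ if $|t|>G^{1/4}$, and otherwise equals $\hat p$ clipped to $[0,1]$.

**Theorem 2.** *Suppose Assumption 1 holds. If $r<\infty$, then $\Delta_G(\varphi^*)=O(G^{-r})$. If $r=\infty$, then $\Delta_G(\varphi^*)=O(G^{-A})$ for every $A$. Moreover, $E|\varphi^*_G-1\{|t|>z\}|\to0$ uniformly over $\mathcal P_G(D,m)$ and over bounded values of $\sqrt G(\lambda'\beta-c_0)$. Thus $\varphi^*$ is $t$-type and has the local power of the $t$-test.*

*Proof.* See Appendix A.3.

The idea is as follows. By (1), averaging over the weights deletes every Taylor term in which a cluster appears twice. A single appearance is at most quadratic in the score. So each remaining term that contains an unsquared score has the form in (iii). The other terms are those obtained by setting the unsquared scores to zero, which gives $t^*=0$ and $\Psi(0)=\alpha$.

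Together, the two theorems show that a $t$-type test with size error $o(G^{-1})$ exists if and only if $m\ge\min\{4,2D-1\}$.

**Remark 1.** The test does not use $D$, $m$, or the constants in (i). Because it is randomized, it needs no Cramér condition, and the errors may be discrete. Theorem 2 remains true if $E^*$ is replaced by an average of $\lceil G^\epsilon\rceil$ independent draws, for any $\epsilon>0$.

## 3 The Cornish-Fisher Critical Value for a Sample Mean

In this section $N_g=X_g=\lambda=1$. Let $\hat\gamma=G^{-1}\sum_g(\hat u_g/\hat\sigma)^3$ and $\hat\kappa=G^{-1}\sum_g(\hat u_g/\hat\sigma)^4$. The critical value of Gafarov and Ura (2026) is $z$ plus $G^{-1}$ times a polynomial in $(\hat\gamma,\hat\kappa)$. We compare it with the test that rejects when
$$
\Big|t+\frac{z^2\hat\gamma}{3\sqrt G}\Big|>z+\frac zG\Big(\frac{z^2+1}{4}\hat\kappa-\frac{4z^2+3}{18}\hat\gamma^2-\frac{z^2}2\Big).\tag{2}
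$$
The shift itself is familiar. It corresponds to the quadratic term in Johnson's (1978) modified $t$-statistic, which also appears in the signed root of empirical likelihood (DiCiccio, Hall and Romano, 1991). Our point is its behavior under hidden dependence.

**Theorem 3.** *Let $G$ be a multiple of $D$. Suppose the groups are i.i.d. copies of a fixed mean-zero vector $(u_1,\dots,u_D)$ that has a density, has all moments, and satisfies (iii) with $m=4$. Define*
$$
\tau=\frac1{D\sigma^4}\sum_{1\le g\ne h\le D}E[u_gu_h^3].
$$
*Under $H_0$, the test of Gafarov and Ura rejects with probability*
$$
\alpha-\tfrac23\,\tau z^3\Phi'(z)\,G^{-1}+o(G^{-1}),
$$
*and test (2) rejects with probability $\alpha+o(G^{-1})$.*

*Proof.* See Appendix A.4.

Test (2) moves the rejection region by order $G^{-1/2}$ to remove an error of order $G^{-1}$. The next result shows that a change of about this size is necessary. It concerns $\mathcal P_G(2,3)$, where Theorem 2 attains every order.

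**Theorem 4.** *Suppose that, for some $\eta>0$, a test satisfies $E|\varphi_G-1\{|t|>z\}|=O(G^{-1/2-\eta})$ under $H_0$ for each fixed i.i.d. error law with mean zero, a density, and all moments. Then there are finite Gaussian mixtures $P^0_G,P^1_G\in\mathcal P_G(2,3)$ with the same marginals, and with i.i.d. errors under $P_G^0$, such that under $H_0$*
$$
\liminf_{G\to\infty,\ G\text{ even}}G\big(E_{P^1_G}\varphi_G-E_{P^0_G}\varphi_G\big)>0 .
$$
*The hypothesis holds for the test $|t|>\widehat{cv}$ if $Pr(|\widehat{cv}-z|>G^{-3/4})=O(G^{-3/4})$ under each such law. In particular, it holds for the test of Gafarov and Ura.*

*Proof.* See Appendix A.5.

**Remark 2.** The proof also shows that $\tau$ has no estimator that is consistent uniformly over the unknown pairing. Test (2) removes the effect of $\tau$ through the covariance between $t$ and $\hat\gamma$, without estimating it.

## 4 Conclusion

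For bounded designs and scores with bounded moments of all orders, we have found the best order of size accuracy that a $t$-type test can achieve when uncorrelated clusters are dependent within unknown groups of bounded size. Cross-cluster moments of scores and squared scores determine it. The results are asymptotic. The test in Theorem 2 establishes the rate, and we make no claim about its performance with few clusters. The closed-form correction (2) is proved only for a sample mean.

## Appendix A. Proofs

Throughout, $G$ is large, and constants are uniform over $\mathcal P_G(D,m)$ unless a law is fixed. A quantity is *negligible* if it is $O(G^{-A})$ for every $A$. An event is negligible if its probability is.

### A.1 Proof of Lemma 1

We derive a representation that is also used for Theorem 2. Let $h=\sqrt G(\lambda'\beta-c_0)$ be bounded. Regard
$$
L_g=(U_g,\ Q_g\otimes U_g),\qquad M_g=(Q_g,\ Q_g\otimes Q_g,\ U_g\otimes U_g)
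$$
as real vectors. For any complex weights, set
$$
x=G^{-1/2}\sum_g\zeta_gL_g,\qquad y=G^{-1}\sum_g\zeta_gM_g,\qquad y_0=G^{-1}\sum_gEM_g .
$$
Let $x_U$ and $Q$ be the first blocks of $x$ and $y$. Then $\beta^*-\beta=G^{-1/2}Q^{-1}x_U$. Expanding the squares in the denominator of $t^*$ gives
$$
t^*=T(x,y):=\frac{h+\lambda'Q^{-1}x_U}{\{V(y)+p(x/\sqrt G;y)\}^{1/2}} .
$$
Here $V(y)=G^{-1}\sum_g\zeta_g(\lambda'Q^{-1}U_g)^2$, and $p(\cdot;y)$ is a quadratic form. Both are polynomial in $y$ and $Q^{-1}$, and $V(y_0)=\sigma^2$.

By Assumption 1 and (i), $Q^{-1}$ and $(V+p)^{-1/2}$ are bounded holomorphic functions of $(x/\sqrt G,y)$ on a ball of fixed radius around $(0,y_0)$. Let $T_0(x)=(h+\lambda'\Pi x_U)/\sigma$. On a smaller ball, Cauchy's estimates give
$$
|T-T_0|\le C(1+\|x\|)\big(\|y-y_0\|+\|x\|^2/G\big),\qquad|\partial^jT|\le C_j(1+\|x\|),\tag{3}
$$
where $\partial^j$ is any partial derivative of order $j$ in $(x,y)$.

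Now take $h=0$ and unit weights, so that $t=T(x,y)$. By (i) and (ii), $x=O_p(1)$ and $y-y_0=O_p(G^{-1/2})$. Hence $t=G^{-1/2}\sum_g\omega_g+o_p(1)$. This sum has variance one by (iii), and Lyapunov's theorem applies to its independent group sums. ∎

### A.2 Proof of Theorem 1

Let $\rho$ and $\nu$ be signed measures of total mass zero on a finite set. Suppose that, for $v$ in an interval $\mathcal V$, the measure $F_v=F+v\nu$ is a probability with $|\rho|\le3F_v$ and $|\nu|\le3F_v$. Fix $a,b\ge1$ and $d=a+b$. For $|\delta|\le3^{-d}/2$,
$$
F_v^{\otimes d}+\delta\,\rho^{\otimes a}\otimes\nu^{\otimes b}\tag{4}
$$
is a probability under which any $d-1$ coordinates are i.i.d. with law $F_v$.

Let $n=dJ$. Split $\varepsilon_1,\dots,\varepsilon_n$ into $J$ ordered groups of size $d$ by a uniformly random permutation, and draw the groups independently from (4). For a function $f(\varepsilon)$ with $|f|\le1$, let $\mathcal E_\delta(v)$ be its expectation. Define
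$$
\pi(\mu,v)=\int f\,d(F_v+\mu\rho)^{\otimes n},\qquad c_j=\binom Jj\Big/(n)_{dj},\qquad\vartheta=\frac a2+b-1,
$$
where $(n)_q=n(n-1)\cdots(n-q+1)$. Note that $\pi$ is a polynomial. Let $\|f\|_v$ be the norm in $L^2(F_v^{\otimes n})$.

**Lemma A.1.** *We have $|\mathcal E_\delta(v)-\mathcal E_0(v)|\le\|f\|_v$. If $w$ is smooth with compact support in the interior of $\mathcal V$, then for each fixed $j_0$, uniformly in $f$,*
$$
\int w\,(\mathcal E_\delta-\mathcal E_0)\,dv=\sum_{j=1}^{j_0}\delta^jc_j(-1)^{bj}\int w^{(bj)}(v)\,\partial_\mu^{aj}\pi(0,v)\,dv+O\big(n^{-\vartheta(j_0+1)}\big).
$$

*Proof.* Expand the product of the $J$ group laws. There are $\binom Jj$ terms with $j$ perturbed groups. Each places $\rho$ on $aj$ coordinates, $\nu$ on $bj$ coordinates, and $F_v$ on the rest. The random permutation averages over the $(n)_{dj}$ ordered choices of these coordinates. Differentiating $\pi$ sums over the same choices. Therefore
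$$
\mathcal E_\delta(v)=\sum_{j=0}^J\delta^jc_j\,\partial_\mu^{aj}\partial_v^{bj}\pi(0,v).\tag{5}
$$

A derivative of $\pi$ of total order $q$ at $(0,v)$ equals $\int fH\,dF_v^{\otimes n}$. Here $H$ is a sum, over ordered $q$-tuples of distinct coordinates, of products of the functions $d\rho/dF_v$ and $d\nu/dF_v$. These functions have mean zero and are bounded by 3. Products over different sets of coordinates are orthogonal, so
$$
\|H\|_v\le3^q\sqrt{(n)_q\,q!}.\tag{6}
$$
Since $\binom{n}{dj}\ge\binom Jj^d\ge\binom Jj^2$, term $j$ of (5) is bounded in absolute value by
$$
2^{-j}\binom Jj\binom n{dj}^{-1/2}\|f\|_v\le2^{-j}\|f\|_v .
$$
This proves the first claim.

For the second claim, integrate (5) against $w$. For fixed $j$, integrating by parts $bj$ times gives the displayed term. By (6), it is $O(n^{j-dj+aj/2})=O(n^{-\vartheta j})$.

To bound the tail, fix an integer $L\ge2\vartheta(j_0+1)$. For $j\ge L$, integrate by parts only $L$ times. By (6), term $j$ is then at most
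$$
2^{-j}\|w^{(L)}\|_1\big\{(n)_{dj-L}/(n)_{dj}\big\}^{1/2}\le2^{-j}\|w^{(L)}\|_1(n-dj+1)^{-L/2}.
$$
These bounds sum to $O(n^{-L/2})$ over $j\le J/2$ and to $O(2^{-J/2})$ over $j>J/2$. ∎

*Proof of Theorem 1.* First, we construct the laws. Let $e_g=X_g\Pi\lambda$. The numbers $\|e_g\|^2$ are bounded, and their average $\lambda'\Pi\lambda$ is bounded away from zero. So we can select $n$ clusters on which $\|e_g\|$ is bounded away from zero, with $n$ a multiple of $d$ and $n/G$ bounded away from zero. Set
$$
u_g=\xi_g+\varepsilon_ge_g/\|e_g\|^2
$$
on these clusters and $u_g=\xi_g$ on the others. The vectors $\xi_g\sim N(0,I)$ are independent of each other and of $\varepsilon$.

The $\varepsilon_g$ take values in $\{-1,0,1\}$. Listing masses in that order, take $\mathcal V=[1/3,2/3]$ and
$$
F_v=(\tfrac v2,\,1-v,\,\tfrac v2),\qquad\rho=(-\tfrac12,0,\tfrac12),\qquad\nu=(\tfrac12,-1,\tfrac12).
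$$
Choose $(a,b)=(2,\lfloor m/2\rfloor)$ if $m\le2D-3$, and $(a,b)=(1,D-1)$ if $m=2D-2$. In both cases $d\le D$ and $a+2b>m$. Also $d\ge3$ if $D\ge3$, which gives pairwise independence.

For each fixed permutation, (i) and (ii) hold. To check (iii) within a group, condition on $\xi$. The measure $\rho$ annihilates constants, and $\nu$ annihilates affine functions. So the perturbation in (4) changes no moment of total degree below $a+2b$. The moments in (iii) therefore keep the value zero that they have under independence.

Second, we compute the derivative that appears in Lemma A.1. Fix a null value of $\beta$ and let $f(\varepsilon)=E[\varphi_G\mid\varepsilon]$. Since $d\rho/dF_v=\varepsilon/v$,
$$
\frac1n\partial_\mu^2\pi(0,v)=E\Big[\varphi_G\,\frac{(\sum_g\varepsilon_g)^2-\sum_g\varepsilon_g^2}{nv^2}\Big],
$$
where the clusters are independent. The fraction is bounded in $L^2$. It equals $(Z_n^2-1)/v+o_p(1)$ with $Z_n=(nv)^{-1/2}\sum_g\varepsilon_g$. Because the test is $t$-type, we may replace $\varphi_G$ by $1\{|t|>z\}$ at a cost of $o(1)$.

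Let $s_G=G\lambda'\Pi\lambda/n$, which is bounded. By Lemma 1 and the central limit theorem, $(t,Z_n)$ is asymptotically bivariate normal with unit variances and squared correlation $v/(v+s_G)$, along any subsequence on which $s_G$ converges. For $Z\sim N(0,1)$ we have $E[1\{|Z|>z\}(Z^2-1)]=2z\Phi'(z)$. Hence
$$
\frac1n\partial_\mu^2\pi(0,v)-\frac{2z\Phi'(z)}{v+s_G}\to0
$$
for each $v$, and the left side is uniformly bounded. Fix a smooth probability density $w$ as in Lemma A.1. Dominated convergence and integration by parts give, for each $l$,
$$
\frac1n\int w^{(l)}\,\partial_\mu^2\pi(0,v)\,dv=I_l+o(1),\qquad I_l=2z\Phi'(z)\,l!\int\frac{w(v)\,dv}{(v+s_G)^{l+1}} .
$$
The number $I_l$ is bounded away from zero and does not depend on the test.

Third, we apply Lemma A.1. If $m\le2D-3$, then $\vartheta=b=r$ and $c_1\sim n^{1-d}/d$. With $j_0=1$ and $\delta=(-1)^b3^{-d}/2$,
$$
\int w\,(\mathcal E_\delta-\mathcal E_0)\,dv=\frac{|\delta|}d\,n^{-r}\{I_b+o(1)\}.
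$$
If $m=2D-2$, then $2\vartheta=r$ and $c_2\sim n^{2-2d}/(2d^2)$. Take $j_0=2$ and $\delta=3^{-d}/2$. Averaging over the sign of $\delta$ removes the term $j=1$, so
$$
\int w\,\Big(\frac{\mathcal E_\delta+\mathcal E_{-\delta}}2-\mathcal E_0\Big)dv=\frac{\delta^2}{2d^2}\,n^{-r}\{I_{2b}+o(1)\}.
$$
In either case, some choice of $v$, permutation and sign gives a difference at least as large as the average. Let $P^1_G$ be that law, and let $P^0_G$ be the law with the same $v$ and $\delta=0$. Since $n\le G$, the theorem follows. ∎

### A.3 Proof of Theorem 2

We use the notation of Appendix A.1. Note that $e^{B^3}=G$ and that $e^{CB^2}=G^{o(1)}$ for every $C$.

**Lemma A.2.** *There is a signed measure $\Lambda$ on $[-B,B]$, with total variation $O(B)$, such that $\Psi(w)=\int e^{isw-s^2/2}\Lambda(ds)$. Also $|\Psi^{(j)}(w)|\le C_je^{B|\operatorname{Im}w|}$. On the real line, $\psi(w)=\int e^{isw}\Lambda(ds)$ takes values in $[cB^{-1/2},1-cB^{-1/2}]$ for some $c>0$. It converges to $1\{|w|>z\}$ uniformly outside any neighborhood of $\pm z$.*

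*Proof.* Let $k_B(s)=(1-|s|/B)_+\sin(zs)/(\pi s)$ and $\alpha_B=1-\int k_B(s)e^{-s^2/2}ds$. Give $\Lambda$ the density $-(1-B^{-1/2})k_B$ and an atom of mass $\alpha+(1-B^{-1/2})(1-\alpha_B)$ at zero. The first two claims follow from $|k_B|\le z/\pi$.

The function $f_B(w)=1-\int k_B(s)e^{isw}ds$ is the convolution of $1\{|w|>z\}$ with the Fejér kernel. So it lies in $[0,1]$ and converges as stated. Since $\int(\pi s)^{-1}\sin(zs)e^{-s^2/2}ds=1-\alpha$, we have $\alpha_B=\alpha+O(B^{-1})$. Therefore
$$
\psi=(1-B^{-1/2})f_B+\alpha B^{-1/2}+O(B^{-1}),
$$
which gives the remaining claims. ∎

Let $\Theta(x,y)=\Psi(T(x,y))$ when $T$ is defined and $|\operatorname{Im}T|\le B^2$, and let $\Theta=0$ otherwise. Then $\hat p=\operatorname{Re}E^*\Theta(x,y)$ and $|\Theta|\le CG$. For $l=1,2$, define
$$
\mathcal A_l=\big\{(x,y):\ \|x\|\le lG^{1/10},\ \ \|y-y_0\|\le lG^{-2/5},\ \ |\operatorname{Im}T_0(x)|\le lB^2/4\big\}.
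$$
By (3), $T-T_0=O(G^{-3/10})$ on $\mathcal A_2$. So $\Theta$ is holomorphic near $\mathcal A_2$, and on $\mathcal A_2$ we have
$$
|\partial^j\Theta|\le C_j(1+\|x\|)^je^{B|\operatorname{Im}T_0(x)|}\le C_j'G^{1+j/10}.\tag{7}
$$
If $f$ is $\Theta$ or one of its partial derivatives, write $f^+=f\,1_{\mathcal A_2}$.

Index the hidden groups by $i$, and let $(x_i,y_i)$ be the contribution of group $i$ to $(x,y)$. These pairs are independent under the joint law of the data and the weights. A *hybrid* is a vector
$$
S=\Big(\sum_{i\in I}x_i,\ \sum_{i\in I'}y_i\Big),\qquad I\subset I',
$$
where $I'$ omits at most three groups.

**Lemma A.3.** *Uniformly over hybrids, $\{S\notin\mathcal A_1\}$ is negligible, and $E|f^+(S)|^q\le G^{o(1)}$ for each fixed $f$ and $q$.*

*Proof.* Write $S=(S_x,S_y)$. Rosenthal's inequality shows that all moments of $S_x$ and $\sqrt G(S_y-y_0)$ are bounded. So the first two constraints in $\mathcal A_1$ fail with negligible probability.

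Similarly, $G^{-1}\sum_g\omega_g^2\le2$ outside a negligible event. Condition on such data. Then $\operatorname{Im}T_0(S_x)$ is a sum of terms $G^{-1/2}\omega_g\operatorname{Im}\zeta_g$, where the $\operatorname{Im}\zeta_g$ are independent, centered, and bounded by 2. Hoeffding's lemma gives
$$
E^*e^{s|\operatorname{Im}T_0(S_x)|}\le2e^{4s^2}\qquad(s>0).\tag{8}
$$
Thus the third constraint fails with conditional probability at most $2e^{-B^4/256}=2G^{-B/256}$. The moment bound follows from (7), (8) and the Cauchy-Schwarz inequality. On the excluded event we use the second bound in (7). ∎

**Lemma A.4.** *Let $t_0=h/\sigma+G^{-1/2}\sum_g\omega_g$. Outside a negligible event, $t=t_0+O(G^{-3/10})$ and $\varphi^*_G=\hat p=\psi(t_0)+O(G^{-1/4})$.*

*Proof.* By Rosenthal's inequality, Markov's inequality and Lemma A.3, the following hold outside a negligible event:

- the point $(x,y)$ computed with unit weights lies in $\mathcal A_1$;
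- $\max_g|\omega_g|\le G^{1/10}$ and $|G^{-1}\sum_g\omega_g^2-1|\le G^{-2/5}$;
- with random weights, $Pr^*((x,y)\notin\mathcal A_1)\le G^{-2}$.

The first property gives the claim about $t$, and also $|t|\le G^{1/4}$.

On $\mathcal A_1$ we have $|\Theta-\Psi(T_0)|\le CG^{-3/10}e^{B|\operatorname{Im}T_0|}$. Off $\mathcal A_1$ we use $|\Theta|\le CG$, and we bound the contribution of $\Psi(T_0)$ by the Cauchy-Schwarz inequality. With (8), this gives $E^*\Theta=E^*\Psi(T_0)+O(G^{-1/4})$.

By (1), $Ee^{w\zeta_g}=1+w$ for every complex $w$. Hence
$$
E^*\Psi(T_0)=\int e^{ish/\sigma-s^2/2}\prod_g\Big(1+\frac{is\omega_g}{\sqrt G}\Big)\Lambda(ds).
$$
Expanding the logarithm of the product shows that the integrand is $\exp\{ist_0+O(B^3G^{-2/5})\}$ for $|s|\le B$. So $\hat p=\psi(t_0)+O(G^{-1/4})$. By Lemma A.2 this lies in $(0,1)$, and no clipping occurs. ∎

The last assertion of Theorem 2 now follows from Lemmas A.2 and A.4 and the asymptotic normality of $t_0-h/\sigma$. From here on, $h=0$. Since $|\hat p|\le CG$, Lemmas A.3 and A.4 show that
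$$
E\varphi^*_G-\operatorname{Re}E\Theta^+(x,y)\quad\text{is negligible.}\tag{9}
$$

For multi-indices $\mathbf a$ and $\mathbf b$, let
$$
\mathcal K=\big\{(\mathbf a,\mathbf b):\ |\mathbf a|\ge1,\ \ |\mathbf a|+|\mathbf b|\le D,\ \ |\mathbf a|+2|\mathbf b|\ge m+1\big\}.
$$

**Lemma A.5.** *Let $S$ be a hybrid for which $I'$ omits at most two groups, and let $S^0=(0,S_y)$. Up to a negligible error,*
$$
Ef^+(S)=Ef^+(S^0)+\sum_{i\in I}\sum_{(\mathbf a,\mathbf b)\in\mathcal K}\frac{E[x_i^{\mathbf a}y_i^{\mathbf b}]}{\mathbf a!\,\mathbf b!}\,E(\partial_x^{\mathbf a}\partial_y^{\mathbf b}f)^+(S_i),
$$
*where $S_i$ is the hybrid with index sets $\{j\in I:j<i\}$ and $I'\setminus\{i\}$. Moreover,*
$$
\sum_i\big|E[x_i^{\mathbf a}y_i^{\mathbf b}]\big|\le CG^{1-(|\mathbf a|+2|\mathbf b|)/2}.\tag{10}
$$

*Proof.* Telescoping gives
$$
f^+(S)-f^+(S^0)=\sum_{i\in I}\big\{f^+(S_i+(x_i,y_i))-f^+(S_i+(0,y_i))\big\}.
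$$
Outside a negligible event, $S_i\in\mathcal A_1$, $\|x_i\|\le G^{-1/4}$ and $\|y_i\|\le G^{-1/2}$. The segments from $S_i$ to both arguments then lie in $\mathcal A_2$. Expand both terms around $S_i$ to order $N-1$. If $f$ is a derivative of order $j$, then by (7) the remainders are $O(G^{1+(j+N)/10-N/4})$. This is smaller than any given power of $G$ when $N$ is large.

The excluded event contributes negligibly, because the functions are bounded by a power of $G$ and $(x_i,y_i)$ has bounded moments. Terms with $\mathbf a=0$ cancel. The expectations of the other terms factor, because $S_i$ is independent of $(x_i,y_i)$. No conjugates appear, because $f$ is holomorphic.

It remains to identify the nonzero moments. The monomial $x_i^{\mathbf a}y_i^{\mathbf b}$ is $G^{-(|\mathbf a|+2|\mathbf b|)/2}$ times a sum of boundedly many products. Each product has $|\mathbf a|$ entries of vectors $\zeta_gL_g$ and $|\mathbf b|$ entries of vectors $\zeta_gM_g$ from group $i$. This gives (10).

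By (1), a product with a repeated cluster has mean zero. So a nonzero mean requires $|\mathbf a|+|\mathbf b|\le D$. For distinct clusters, the mean is a constant times an entry of a moment in (iii), with $a=|\mathbf a|$ and $b\le|\mathbf b|$. It vanishes if $|\mathbf a|+2|\mathbf b|\le m$. Only the indices in $\mathcal K$ remain. ∎

*Proof of Theorem 2.* On $\mathcal K$, the bound in (10) is $O(G^{-(m-1)/2})$. We apply Lemma A.5 three times.

First, let $S$ omit at most two groups. By (7), $|f^+(S^0)|\le C$. By Lemma A.3, the double sum is $O(G^{-1/2+o(1)})$. Hence $Ef^+(S)=O(1)$ for every fixed derivative $f$.

Second, let $S$ omit at most one group, and let $f$ involve an odd number of $x$-derivatives. Since $\Theta$ is even in $x$, we have $f^+(S^0)=0$. The first step then gives $Ef^+(S)=O(G^{-(m-1)/2})$.

Third, take $f=\Theta$ and $S=(x,y)$. Since $\Theta(0,y)=\Psi(0)=\alpha$ on $\mathcal A_2$, the difference $E\Theta^+(S^0)-\alpha$ is negligible. Split $\mathcal K$ by the parity of $|\mathbf a|$.

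- If $|\mathbf a|$ is even, then $2\lfloor m/2\rfloor+2\le|\mathbf a|+2|\mathbf b|\le2D-2$. Such terms exist only if $m\le2D-3$. By (10) and the first step, they contribute $O(G^{-\lfloor m/2\rfloor})$.
- If $|\mathbf a|$ is odd, then $m+1\le|\mathbf a|+2|\mathbf b|\le2D-1$. Such terms exist only if $m\le2D-2$. By (10) and the second step, they contribute $O(G^{-(m-1)})$.

Since $m-1\ge\lfloor m/2\rfloor$, these bounds and (9) give the three rates. ∎

For Remark 1, the simulation error has mean zero and is bounded by $CG$. By Lemma A.3 and the Marcinkiewicz-Zygmund inequality, its $q$th absolute moment is at most $G^{o(1)-\epsilon q/2}$ for $q\ge2$. So it exceeds $G^{-\epsilon/4}$ with negligible probability. Clipping is therefore still negligible, and (9) continues to hold.

### A.4 Proof of Theorem 3

We use Theorem 2 of Bhattacharya and Ghosh (1978) in the following form. Let a statistic $R$ be $\sqrt G$ times a fixed smooth function of the average of $G/D$ i.i.d. vectors. Suppose that these vectors have all moments and satisfy Cramér's condition, and that $R\to_dN(0,1)$. Let the first four moments of the third-order Taylor polynomial of $R$ be
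$$
\nu_1G^{-1/2},\qquad1+\nu_2G^{-1},\qquad\nu_3G^{-1/2},\qquad3+\nu_4G^{-1},
$$
up to $o(G^{-1})$. Then, uniformly in $s\ge0$,
$$
Pr(|R|>s)=2\{1-\Phi(s)\}+2G^{-1}P_\nu(s)\Phi'(s)+o(G^{-1}),\tag{11}
$$
where, with $He_j$ the Hermite polynomials,
$$
P_\nu(s)=\frac{\nu_2}2s+\frac{\nu_4-6\nu_2}{24}He_3(s)+\frac{(\nu_3-3\nu_1)^2}{72}He_5(s).
$$

We apply this to $t$ and to $t^\dagger=t+\hat\gamma t^2/(3\sqrt G)$, using the group sums of $(u_g,u_g^2,u_g^3)$. The sum of three independent such vectors has a density, since the Jacobian has a Vandermonde minor. The Riemann-Lebesgue lemma then gives Cramér's condition. The argument also covers $D=1$.

First, we compute the moments for $t$. Normalize $\sigma=1$. Let $\gamma$ and $\kappa$ be the averages of $Eu_g^3$ and $Eu_g^4$ over a group, and let $\varsigma=D^{-1}Var(\sum_{g\le D}u_g^2)$. With $S=G^{-1/2}\sum_gu_g$ and $W=G^{-1}\sum_g(u_g^2-1)$, the Taylor polynomial of $t$ is
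$$
\tilde t=S\Big(1-\frac W2+\frac{3W^2}8+\frac{S^2}{2G}\Big).
$$
Give $S$ degree one and $W$ degree two. Joint cumulants of degree five or more are $O(G^{-3/2})$. Expand the others over clusters. By (iii), a term vanishes if one cluster appears to the first power and no cluster appears to a power above two. The only cross-cluster patterns left are $u_g^2u_h^2$ and $u_gu_h^3$. Thus
$$
ES^3=E[SW]=\frac\gamma{\sqrt G},\quad EW^2=\frac\varsigma G,\quad E[S^2W]=\frac{\varsigma+2\tau}G,\quad ES^4=3+\frac{3\varsigma-2\kappa+4\tau}G .
$$
It follows that, up to $o(G^{-1})$,
$$
E[S^2W^2]=\frac{\varsigma+2\gamma^2}G,\quad E[S^4W]=\frac{6\varsigma+12\tau+4\gamma^2}G,\quad E[S^4W^2]=\frac{3\varsigma+12\gamma^2}G .
$$
To the required order, $\tilde t^2=S^2(1-W+W^2+S^2/G)$ and $\tilde t^4=S^4(1-2W+3W^2+2S^2/G)$. The parameter $\varsigma$ cancels, and we obtain
$$
\nu_1=-\tfrac12\gamma,\quad\nu_2=3+2\gamma^2-2\tau,\quad\nu_3=-\tfrac72\gamma,\quad\nu_4=30-2\kappa+28\gamma^2-20\tau .
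$$
Likewise, $\sqrt G\,E\tilde t^5\to\nu_5=-\tfrac{55}2\gamma$. Let $P_0$ denote $P_\nu$ at $\tau=0$. Then
$$
P_\nu(s)=P_0(s)-\tau s^3/3.\tag{12}
$$

For a sample mean, the critical value of Gafarov and Ura is $z+G^{-1}P_0(z)$ with $(\hat\gamma,\hat\kappa)$ in place of $(\gamma,\kappa)$. Outside a negligible event,
$$
|\hat\gamma-\gamma|+|\hat\kappa-\kappa|\le G^{-1/4}\quad\text{and}\quad|t|\le G^{1/4}.\tag{13}
$$
On (13), the critical value lies between two constants of the form $z+G^{-1}P_0(z)+o(G^{-1})$. Applying (11) and (12) at these constants proves the first claim.

Second, we treat $t^\dagger$. The linear term of $\sqrt G(\hat\gamma-\gamma)$ is
$$
G^{-1/2}\sum_g\{u_g^3-\gamma-3u_g-\tfrac32\gamma(u_g^2-1)\}.
$$
Its covariance with $S$ is $\chi=\kappa+\tau-3-\tfrac32\gamma^2$. Expanding the powers of $t^\dagger$ gives
$$
\begin{aligned}
\nu_1^\dagger&=\nu_1+\tfrac13\gamma=-\tfrac16\gamma,\\
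\nu_2^\dagger&=\nu_2+\tfrac23\gamma\nu_3+\tfrac13\gamma^2+2\chi=2\kappa-3-3\gamma^2,\\
\nu_3^\dagger&=\nu_3+3\gamma=-\tfrac12\gamma,\\
\nu_4^\dagger&=\nu_4+\tfrac43\gamma\nu_5+10\gamma^2+20\chi=18\kappa-30-\tfrac{86}3\gamma^2 .
\end{aligned}
$$
Now $\tau$ has cancelled as well, and
$$
P_{\nu^\dagger}(z)=z\Big(\frac{z^2+1}4\kappa-\frac{8z^2+3}{18}\gamma^2-\frac{z^2}2\Big).
$$

Let $\hat c$ be the right side of (2). On (13), the map $s\mapsto s+\hat\gamma s^2/(3\sqrt G)$ is increasing for $|s|\le G^{1/4}$. It sends the acceptance limits $\pm\hat c-z^2\hat\gamma/(3\sqrt G)$ for $t$ to
$$
\pm\Big(\hat c-\frac{2z^3\gamma^2}{9G}\Big)+O(G^{-5/4})=\pm\{z+G^{-1}P_{\nu^\dagger}(z)\}+O(G^{-5/4}).
$$
Applying (11) to $t^\dagger$ proves the second claim. ∎

### A.5 Proof of Theorem 4

Use Lemma A.1 with $n=G$, $a=b=1$ and $\delta=-1/18$, so that $\vartheta=1/2$. On $\{-2,-1,1,2\}$, let $F$ be uniform, take $\mathcal V=[-1/2,1/2]$, and set
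$$
\rho=(0,-\tfrac12,\tfrac12,0),\qquad\nu=\tfrac1{12}(-1,2,-2,1).
$$
Let $u_g=\xi_g+\varepsilon_g$ with independent standard normal $\xi_g$. The measure $\nu$ annihilates polynomials of degree at most two and has third moment one. So for every pairing, (iii) holds for all $m$. Also $\sigma^2=7/2$ and $\tau=\delta/(2\sigma^4)<0$.

Let $d_G(v)$ be $G$ times the change in $Pr(|t|>z)$ when the independent law is replaced by the paired law. It does not depend on the pairing. By (11) and (12), for each $v$,
$$
d_G(v)\to c_*:=-\tfrac23\tau z^3\Phi'(z)>0 .
$$
Let $b_G(v)=G^{1/2+\eta}E|\varphi_G-1\{|t|>z\}|$ under the independent law. The functions $d_G$ and $b_G$ are continuous in $v$ and bounded in $G$ for each $v$. By Baire's theorem, they are uniformly bounded on some subinterval of $\mathcal V$. Let $w$ be a smooth probability density supported in its interior. Then $\int w\,d_G\,dv\to c_*$.

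Apply Lemma A.1 with $j_0=2$ to $f=E[\varphi_G-1\{|t|>z\}\mid\varepsilon]$. Choose $q\ge2$ with $(1/2+\eta)(1-1/q)>1/2$. On the support of $w$, Hölder's and Rosenthal's inequalities give
$$
|\partial_\mu\pi(0,v)|\le C\sqrt G\,(E|f|)^{1-1/q}=o(1).
$$
By (6), $|\partial_\mu^2\pi(0,v)|\le CG\|f\|_v=o(G)$. Since $c_1=O(G^{-1})$, $c_2=O(G^{-2})$, and the remainder is $O(G^{-3/2})$, we get $\int w(\mathcal E_\delta-\mathcal E_0)\,dv=o(G^{-1})$ for this $f$.

So the change in $E\varphi_G$, averaged over $v$ and the pairing, is $\{c_*+o(1)\}/G$. Some $v$ and some pairing give at least this average, which proves the lower bound.

Under a fixed i.i.d. law as in the theorem, (11) gives $Pr(\,||t|-z|\le G^{-3/4})=O(G^{-3/4})$. So the stated condition on $\widehat{cv}$ implies the hypothesis with $\eta=1/4$. The critical value of Gafarov and Ura satisfies that condition by (13). ∎

For Remark 2, fix $v$ and use the first claim of Lemma A.1. Any event whose probability tends to zero under independence also has probability tending to zero under the random pairing. So an estimator that converges to $\tau=0$ under independence also converges to zero under the random pairing, where $\tau<0$.

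## References

Aronow, P. M., F. W. Crawford and J. R. Zubizarreta (2016): "Confidence intervals for means under constrained dependence," arXiv:1602.00359.

Bhattacharya, R. N. and J. K. Ghosh (1978): "On the validity of the formal Edgeworth expansion," *Annals of Statistics*, 6, 434–451.

DiCiccio, T., P. Hall and J. Romano (1991): "Empirical likelihood is Bartlett-correctable," *Annals of Statistics*, 19, 1053–1061.

Djogbenou, A. A., J. G. MacKinnon and M. Ø. Nielsen (2019): "Asymptotic theory and wild bootstrap inference with clustered errors," *Journal of Econometrics*, 212, 393–412.

Gafarov, B. and T. Ura (2026): "Refined cluster robust inference," arXiv:2603.24786.

Gill, R. D. and B. Y. Levit (1995): "Applications of the van Trees inequality: a Bayesian Cramér-Rao bound," *Bernoulli*, 1, 59–79.

Hall, P. (1983): "Inverting an Edgeworth expansion," *Annals of Statistics*, 11, 569–576.

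Hall, P. (1992): *The Bootstrap and Edgeworth Expansion*, Springer.

Hall, P. and B.-Y. Jing (1995): "Uniform coverage bounds for confidence intervals and Berry-Esseen theorems for Edgeworth expansion," *Annals of Statistics*, 23, 363–375.

Han, Y. and J. Niles-Weed (2024): "Approximate independence of permutation mixtures," arXiv:2408.09341.

Johnson, N. J. (1978): "Modified t tests and confidence intervals for asymmetrical populations," *Journal of the American Statistical Association*, 73, 536–544.

Leung, M. P. (2020): "Dependence-robust inference using resampled statistics," arXiv:2002.02097.

MacKinnon, J. G., M. Ø. Nielsen and M. D. Webb (2023): "Testing for the appropriate level of clustering in linear regression models," arXiv:2301.04522.

Song, K. (2016): "Ordering-free inference from locally dependent data," arXiv:1604.00447.

Stefanski, L. A. (1989): "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Communications in Statistics: Theory and Methods*, 18, 4335–4358.
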